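\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\POF}{\textnormal{\textsf{POF}}}
\newcommand{\MEW}{\textnormal{\textsf{MEW}}}
\newcommand{\EFi}{\textnormal{\textsf{EF1}}}
\newcommand{\RR}{\textnormal{\textsf{RR}}}
\newcommand{\Ba}{\textnormal{\textsf{Ba}}}

\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}
\spnewtheorem{defn}[theorem]{Definition}{\bfseries}{\itshape}
\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\itshape}
\spnewtheorem{corl}[theorem]{Corollary}{\bfseries}{\itshape}

\begin{document}
\title{A Short Proof That the Egalitarian Price of Round-Robin Is $n$ for Additive Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Egalitarian Price of Round-Robin}
\institute{}
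\maketitle

\begin{abstract}
The egalitarian price of fairness measures how much a fairness requirement can cost the worst-off agent. For indivisible goods and $n$ agents with normalized additive utilities, Celine, Dzulfikar and Koswara showed that round-robin and envy-freeness up to one good (EF1) both have price $\Theta(n)$, with an upper bound of $2n-1$. We give a short, self-contained proof based on a single invariant, and it lowers the upper bound to $n$. As in their work, the round-robin ordering may depend on the instance. It follows that the price of round-robin is exactly $n$, and that the price of EF1 lies between $n-1$ and $n$.
\end{abstract}

\section{Introduction}

A familiar way to divide indivisible goods is to let the agents take turns choosing. This procedure, called \textit{round-robin}, yields an allocation that is balanced and envy-free up to one good (EF1). However, it may serve the worst-off agent poorly. An agent who needs many goods gets roughly as many turns as an agent who needs only one.

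The \textit{price of fairness}, due to Bertsimas et al.~\cite{BFT} and Caragiannis et al.~\cite{CKKK}, expresses such losses as the worst-case ratio between the best welfare overall and the best welfare of a fair allocation. Celine, Dzulfikar and Koswara~\cite{CDK} studied this ratio for indivisible goods under egalitarian welfare, which is the smallest utility of any agent. Their main result is that the prices of round-robin, EF1 and balancedness grow linearly in the number of agents $n$. Most of the work goes into an upper bound of $2n-1$ for round-robin and EF1~\cite[Theorem~11]{CDK}. They left open a gap of about a factor of two for both properties.

We show that a stronger statement has an easier proof. The earlier argument orders the agents so that each can pick something as valuable as the \textit{best good} in her optimal bundle. We order them so that, when an agent's first turn comes, the goods still available are as valuable to her as her \textit{entire} optimal bundle. From that moment she is in effect the first picker, and the first picker always gets a $1/n$ fraction of the available value.

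\subsection{Our Results}

Assume that utilities are nonnegative and additive. We prove that, given any allocation, the agents can be ordered so that round-robin gives each of them at least $1/n$ of her utility in that allocation (Theorem~\ref{thm:upper}). This bounds the prices of all three properties by $n$, so balancedness no longer needs a separate argument. We also give short proofs of the known lower bounds. Table~\ref{tab:summary} lists the resulting prices. We do not revisit the independent results of~\cite{CDK} on utilitarian and Nash welfare maximizers.

\begin{table}[ht]
\caption{Egalitarian prices for $n \ge 2$ agents with normalized additive utilities}
\label{tab:summary}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Property & Lower bound~\cite{CDK} & Upper bound~\cite{CDK} & Our upper bound \\
\hline
EF1 & $n-1$ & $2n-1$ & $n$ \\
\hline
Balanced & $n$ & $n$ & $n$ \\
\hline
Round-robin & $n$ & $2n-1$ & $n$ \\
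\hline
\end{tabular}
\end{table}

\subsection{Related Work}

The closest work is that of Celine et al.~\cite{CDK}, and we know of no later simplification or improvement of their bound. Their proof restricts the instance to one good per agent and passes to a Pareto-optimal assignment. It then sorts the envy-graph topologically and perturbs the utilities to show that round-robin reproduces this assignment. Finally, it transfers the ordering to the full instance and estimates the first pick separately from the later ones. Our proof stays in the full instance and counts all picks alike. It needs no Pareto-optimal assignment, topological ordering or perturbation.

Both of our ingredients are classical. The first is exchanging goods along a cycle, as in Gale's top trading cycles algorithm~\cite{SS}. Its connection to picking orders is well known when each agent receives one good; see Abdulkadiro\u{g}lu and S\"onmez~\cite{AS}. For bundles, Brams and King~\cite{BK} and Beynier et al.~\cite{BBLMR} use the same exchange to show that Pareto-optimal allocations arise from picking sequences, which need not be round-robin. In particular, our step that gives some agent a favorite good is the argument behind~\cite[Corollary~1]{BBLMR}. The second ingredient is the $1/n$ guarantee for the first picker. The count behind it appears, for example, in the work of Bei et al.~\cite[proof of Lemma~3.6]{BLMS}, who showed that the \textit{utilitarian} price of round-robin is $n$. Our contribution is the invariant that joins these two ingredients, and we prove both where they are used.

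In a different direction, Celine, Suksompong and Yuen~\cite{CSY} use worst-case egalitarian welfare to compare recursively balanced picking sequences with one another.

\section{Preliminaries}

We use the model of~\cite{CDK}. In an \textbf{instance} $\calI$, agents $1, \ldots, n$, with $n \ge 2$, share a finite set $M$ of goods. Agent $i$ assigns a value $u_i(g) \ge 0$ to each good $g$, and the value $u_i(S) = \sum_{g \in S} u_i(g)$ to each set $S \subseteq M$. Values are normalized by $u_i(M) = 1$.

An \textbf{allocation} $\calA = (A_1, \ldots, A_n)$ partitions $M$ into possibly empty bundles, one per agent. Its \textbf{egalitarian welfare} is $\min_i u_i(A_i)$. We write $\MEW(\calI)$ for the largest egalitarian welfare of any allocation, and $\MEW_P(\calI)$ for the largest among allocations with a property $P$.

\begin{defn}[Price of fairness]
For fixed $n$, the \textbf{price} $\POF_P$ of a property $P$ is the supremum of $\MEW(\calI)/\MEW_P(\calI)$ over instances $\calI$ with $n$ agents. Here $0/0$ is read as $1$, and $x/0$ as $\infty$ when $x > 0$.
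\end{defn}

\subsection{Properties}

\begin{defn}[EF1]
An allocation $\calA$ is \textbf{EF1} if, whenever $u_i(A_i) < u_i(A_j)$, some good $g \in A_j$ satisfies $u_i(A_i) \ge u_i(A_j \setminus \{g\})$.
\end{defn}

\begin{defn}[Balanced]
An allocation is \textbf{balanced (Ba)} if its bundle sizes differ by at most one.
\end{defn}

\begin{defn}[RR]
In \textbf{round-robin}, the agents take turns in a fixed ordering, repeated until the goods run out. On her turn, an agent picks a \textbf{favorite} remaining good, that is, one of greatest value to her. An allocation is \textbf{RR} if it results from some ordering and some way of breaking ties.
\end{defn}

The following fact is standard.

\begin{fact}\label{fact:rr}
Every RR allocation is balanced and EF1. Hence $\POF_\Ba \le \POF_\RR$ and $\POF_\EFi \le \POF_\RR$.
\end{fact}

\begin{proof}
The agents' numbers of turns differ by at most one. Between any two consecutive picks of agent $j$, each agent $i \ne j$ picks a good that she values at least as much as the later of the two. So $i$ does not envy $j$ once $j$'s first pick is removed.
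\qed
\end{proof}

\section{Fairness Properties}

We begin with the lower bounds, which are due to Celine et al.~\cite[Theorem~8]{CDK}. The instance for EF1 is a variant of theirs.

\begin{thm}\label{thm:lower}
$\POF_\Ba \ge n$ and $\POF_\EFi \ge n-1$.
\end{thm}

\begin{proof}
Let $k$ be a positive integer.

For balancedness, take goods $1, \ldots, m$ with $m = kn$. Each agent $i < n$ values only good $i$, and agent $n$ values every good at $1/m$. Giving good $i$ to each agent $i < n$ and the rest to agent $n$ yields welfare $(m-n+1)/m$. A balanced allocation gives agent $n$ exactly $k$ goods, so its welfare is at most $1/n$. Thus $\POF_\Ba \ge n - (n-1)/k$.

For EF1, take one special good $g$ and $s = k(n-1)$ ordinary goods:
\begin{itemize}
\item Agent $1$ values only $g$.
\item Agents $2, \ldots, n-1$ value each ordinary good at $1/s$, and $g$ at $0$.
\item Agent $n$ values each ordinary good at $1/s^2$, and $g$ at $1 - 1/s$.
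\end{itemize}
Giving $g$ to agent $1$, one ordinary good to each of agents $2, \ldots, n-1$, and the rest to agent $n$ yields welfare $(s-n+2)/s^2$. An EF1 allocation of positive welfare must give $g$ to agent $1$. If it gave agent $n$ more than $k$ ordinary goods, then agents $2, \ldots, n-1$ would need at least $k$ each, for a total exceeding $s$. So its welfare is at most $k/s^2$. Thus $\POF_\EFi \ge n - 1 - (n-2)/k$.

Letting $k \to \infty$ proves both bounds.
\qed
\end{proof}

We now turn to the main result. Its proof does not use normalization.

\begin{thm}\label{thm:upper}
For nonnegative additive utilities and any allocation $\calA$, there is an RR allocation $\calB$ with $u_i(B_i) \ge u_i(A_i)/n$ for every agent $i$.
\end{thm}

\begin{proof}
We choose the ordering while running the first round. Call an agent \textit{waiting} if she has not yet picked. As long as some agent is waiting, we maintain the following invariant.
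\begin{quote}
\textit{The remaining goods are partitioned into reserves $R_i$, one for each waiting agent $i$, such that $u_i(R_i) \ge u_i(A_i)$.}
\end{quote}
At the start, take $R_i = A_i$.

To choose the next picker, let each waiting agent name a favorite remaining good and point to the agent whose reserve contains it. The pointers contain a cycle, possibly of length one. For all agents on this cycle simultaneously, move the good that the agent named into her reserve. Each of them gives up one good and gains a favorite one, so the invariant still holds. Now let any one agent on the cycle go next and pick the good she named. This good lies in her own reserve, so no other reserve shrinks. If anyone is still waiting, add the rest of the picker's reserve to any waiting agent's reserve. This restores the invariant.

After the first round, continue round-robin in the same ordering, and let $\calB$ be the outcome. Fix an agent $i$. If the goods run out before her first turn, the invariant gives $u_i(A_i) = 0$, and there is nothing to prove. Otherwise, the invariant shows that the goods remaining at the start of her first turn are worth at least $u_i(A_i)$ to her. List these goods in the order in which they are picked, and cut the list into blocks of $n$, the last possibly shorter. Agent $i$ picks the first good of each block while the whole block is available, so she gets at least $1/n$ of her value for that block. Summing over the blocks gives $u_i(B_i) \ge u_i(A_i)/n$.
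\qed
\end{proof}

\begin{corl}
For every $n \ge 2$, we have $\POF_\RR = \POF_\Ba = n$ and $n-1 \le \POF_\EFi \le n$.
\end{corl}

\begin{proof}
Applying Theorem~\ref{thm:upper} to an allocation of maximum egalitarian welfare gives $\POF_\RR \le n$. The rest follows from Fact~\ref{fact:rr} and Theorem~\ref{thm:lower}.
\qed
\end{proof}

\section{Conclusion}

Keeping the value of each agent's bundle in reserve until her first turn gives a short proof of the linear upper bounds of Celine et al.~\cite{CDK}, and determines the price of round-robin exactly. The proof does not rely on favorable tiebreaking: if each agent breaks ties by a fixed ranking of the goods, she simply names the good she would pick. Since Theorem~\ref{thm:upper} holds agent by agent, the upper bound of $n$ also applies to any nonnegative welfare function that is nondecreasing and homogeneous of degree one, such as a H\"older mean.

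For EF1, an additive gap of one remains. We do not know whether its price is $n-1$ for every $n$. As the price of balancedness is $n$, a proof of this would have to use unbalanced allocations.

\end{document}
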